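\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\us}{u^\star}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[False Consensus In Tikhonov Ensemble Kalman Inversion]
{False Consensus In Tikhonov Ensemble Kalman\\ Inversion Of First-Arrival Data}
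\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tikhonov ensemble Kalman inversion is a derivative-free method for regularized
least squares whose ensemble collapses for any forward map. It was introduced
with travel-time tomography as its main example. First-arrival times are not
differentiable where two rays tie, and for an open set of data the minimizer
lies on such a tie. We ask which point the ensemble then agrees on, and find
that it is the wrong one. For a single tie between affine or mildly curved
travel times, the limits of an open set of ensembles fill a neighbourhood of
the minimizer in the tie surface. Under an explicit condition on the
linearized posterior, almost no affinely independent ensemble converges to the
minimizer. Large ensembles do not remove the error. In a two-ray problem with
members drawn from the prior, the method computes the Tikhonov solution for a
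larger regularization parameter, which we find in closed form in the large
ensemble limit. As the noise vanishes, the objective value reached tends to
$\pi/2$ times the minimum.
\end{abstract}

\maketitle

\section{Introduction}

Travel-time tomography seeks to determine a medium from the times at which
waves first reach a set of receivers \cite{DES11}. It is an inverse problem
\[
y=G(u)+\eta,\qquad \eta\sim N(0,\Gamma),
\]
and, given a prior covariance $C_0$, a standard estimate of $u$ is a minimizer
of the Tikhonov functional
\begin{equation}\label{eq:I}
\cI_\lambda(u)=\tfrac12|\Gamma^{-1/2}(G(u)-y)|^2+\tfrac\lambda2|C_0^{-1/2}u|^2 .
\end{equation}

Ensemble Kalman inversion \cite{ILS13,SS17} replaces derivatives of $G$ by
covariances over an ensemble $u^{(1)},\dots,u^{(J)}$. Chada, Stuart and Tong
\cite{CST} adapted it to \eqref{eq:I}, obtaining the method called TEKI. Take
$\lambda=1$ and put
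\[
F(u)=\bigl(\Gamma^{-1/2}(G(u)-y),\,C_0^{-1/2}u\bigr),\qquad
\cI=\cI_1=\tfrac12|F|^2 .
\]
With bars denoting ensemble means, the TEKI flow is
\begin{equation}\label{eq:flow}
\frac{du^{(j)}}{dt}=-\frac1J\sum_{k=1}^J
\Bigl(\bigl(F(u^{(k)})-\bar F\bigr)\cdot F(u^{(j)})\Bigr)\,(u^{(k)}-\bar u).
\end{equation}
It is proved in \cite{CST} that the ensemble covariance is $O(1/t)$ for
general nonlinear $G$, so that the members reach consensus. For linear $G$
they converge to the minimizer of $\cI$ on their affine span. The method is
then tested on the eikonal equation.

A first-arrival time at a point receiver is a minimum over rays, so $G$ has a
kink wherever two rays tie. These kinks attract minimizers: to explain a late
arrival one slows down the fastest ray until another becomes equally fast, and
after that both must be slowed together. A derivative-free method seems well
suited to this situation. This leads to the question of the present paper.
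\emph{When the minimizer lies on a tie, is it the point on which the ensemble
agrees?}

The convergence theory developed since \cite{CST} does not decide this.
Bungert and Wacker \cite{BW} describe the linear dynamics completely. Chada
and Tong \cite{CT22} treat smooth nonlinear maps with covariance inflation,
and Weissmann \cite{W22} proves convergence of \eqref{eq:flow} to the
minimizer for $C^2$ maps and strongly convex objectives. The recent work
\cite{W26} admits non-smooth convex regularizers, but it supplies their
subgradients to the algorithm and its analysis takes $G$ linear. On the
negative side, ensemble Kalman methods are known not to reproduce non-Gaussian
posteriors \cite{ESS15}, and early stalling on nonlinear problems is reported
in \cite{WWS}. The closest analogue we know of our results is McKinnon's
example \cite{McK98}, in which the Nelder--Mead method, started from a special
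simplex, collapses at a non-stationary point. Regression gradients of
non-smooth functions have also been studied in direct search \cite{CDV08}.
We are not aware of earlier work identifying the limit of \eqref{eq:flow} at
a kink of $G$. Our contributions are as follows.

\begin{itemize}
\item For a single tie between affine or mildly curved travel times, we show
that every point of the tie surface near the minimizer is a consensus point,
and that convergence to non-stationary points occurs on an open set of initial
ensembles. This holds in every dimension $d\ge2$, at every noise level and,
under one non-degeneracy condition, for every $J\ge d+1$
(Theorem~\ref{t:open}).

\item We show that the affinely independent ensembles which converge to the
minimizer form a set of codimension $d-1$, provided the difference of the two
travel times is well enough determined by the data and prior
(Theorem~\ref{t:null}). The initial ensemble need not be near the minimizer.

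\item For a two-ray problem we compute the consensus point, with estimates
uniform in $J$ (Theorem~\ref{t:two}). A large ensemble drawn from the prior
minimizes $\cI_\Lambda$ in place of $\cI_1$, for an explicit $\Lambda>2.5$
which diverges as the noise vanishes (Corollary~\ref{c:prior}).
\end{itemize}

Section~\ref{sec:set} describes minimizers which lie on a tie, and
Section~\ref{sec:long} studies the flow near them. Section~\ref{sec:two}
solves the two-ray problem. Section~\ref{sec:con} lists what remains open. The
appendix contains a lemma on slow-fast systems.

\section{TEKI With First-Arrival Data}\label{sec:set}

In this section we fix the setting. The data are finite dimensional and $G$ is
locally Lipschitz. The flow stays in the affine span of the initial ensemble
\cite[Corollary 3.8]{CST}. We identify this span with $\R^d$ and restrict $F$
and $\cI$ to it. Thus $J\ge d+1$, with equality exactly when the members are
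affinely independent. This is the usual case for high dimensional unknowns.

The deviations $u^{(j)}-\bar u$ solve a linear system with scalar
coefficients, so their covariance $C$ remains invertible on $\R^d$. In
coordinates orthonormal for the norm $|C_0^{-1/2}\cdot|$ we have
$\dot C=-2\Cov(u,F)\Cov(u,F)^\top\le-2C^2$. Hence $\frac{d}{dt}C^{-1}\ge2I$ and
\begin{equation}\label{eq:collapse}
C(t)\le(2t)^{-1}I .
\end{equation}
This is the collapse estimate of \cite[Theorem 3.5]{CST}; it uses no
smoothness.

Suppose that one observation is locally $\min(T_1,T_2)$, where $T_1,T_2$ are
the smooth travel times of two rays, and that the other observations are
smooth. Put $\varphi=T_1-T_2$. For any $\theta\in\R$,
\[
\min(T_1,T_2)=\tfrac{1-\theta}2T_1+\tfrac{1+\theta}2T_2-\tfrac12h(\varphi),
\qquad h(\zeta):=|\zeta|-\theta\zeta .
\]
This motivates the following assumption.

\begin{assumption}\label{a:tie}
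We have $d\ge2$, and near a point $\us$
\[
F=F_*+h(\varphi)\,b ,
\]
where $F_*$ and $\varphi$ are $C^\infty$, $b$ is a constant vector in the data
block, $\varphi(\us)=0$ and $n:=\nabla\varphi(\us)\ne0$. With $r=F(\us)$ and
$L=DF_*(\us)$,
\begin{equation}\label{eq:kkt}
L^\top r=0,\qquad \mu:=b\cdot r>0,\qquad |\theta|<1 .
\end{equation}
\end{assumption}

We call $\cT=\{\varphi=0\}$ the \emph{tie surface}. Every local minimizer of
$\cI$ lying on $\cT$ satisfies \eqref{eq:kkt}, for a suitable $\theta$, with
non-strict inequalities; we ask that they be strict. For diagonal $\Gamma$,
$\mu>0$ says that the observed arrival is later than the fitted one.

We say that \emph{the curvature is small} if $D^2F_*(\us)$ and
$D^2\varphi(\us)$ are below a positive threshold depending only on $J$ and
$(r,L,b,n,\theta)$. For shortest paths on a network \cite{Mos91}, with the
slownesses as unknowns, the curvature is zero.

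\begin{prop}\label{p:min}
Let Assumption~\ref{a:tie} hold with small curvature. Then $\us$ is a strict
local minimizer of $\cI$, and no other point of $\cT$ near $\us$ is Clarke
stationary. The assumption remains true, with nearby $\us$ and $\theta$, for
all nearby data $y$.
\end{prop}

\begin{proof}
The function $\cI_*=\frac12|F_*|^2$ has zero gradient at $\us$. The Tikhonov
block makes $L$ injective, so the Hessian is positive definite for small
curvature. Since $h\ge0$ and $\mu>0$, near $\us$ we have
\[
\cI=\cI_*+h(\varphi)\bigl(b\cdot F_*+\tfrac12|b|^2h(\varphi)\bigr)\ge\cI_* ,
\]
with equality on $\cT$. On $\cT$ the Clarke subdifferential of $\cI$ lies in
$\nabla\cI_*+\R\nabla\varphi$. A stationary point there is therefore critical
for $\cI_*|_\cT$, and $\us$ is a non-degenerate, hence isolated, critical
point of this function. It moves continuously with $y$, as does its Lagrange
multiplier. The multiplier can be absorbed into $\theta$ because $\mu>0$.
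\end{proof}

Let $\Omega=L^\top L$ be the linearized posterior precision, and define
\[
\chi=|b|\,(n^\top\Omega^{-1}n)^{1/2},\qquad v=n^\top\Omega^{-1}L^\top b .
\]
By the Cauchy--Schwarz inequality $|v|\le\chi$.

\begin{remark}\label{r:chi}
If $\Gamma=\gamma^2I$, then $\chi<1$ means that the linearized posterior
standard deviation of $T_1-T_2$ is less than $2\gamma$. This can hold at all
noise levels. Take $G(u)=(\min(u_1,u_2),u_1,u_2)$ and $C_0=I$. For
$y=(y_1,0,0)$ with $y_1>0$, Assumption~\ref{a:tie} holds with $\theta=0$ at
$\us=y_1(1,1)/(3+2\gamma^2)$, and so it holds for nearby data. Here
$\Omega\ge\gamma^{-2}I$ gives $\chi\le1/\sqrt2$, and $v\neq0$ whenever
$y_2\ne y_3$.
\end{remark}

\section{Long-Time Analysis Of TEKI Flow Near A Tie}\label{sec:long}

In subsection~\ref{ss:res} we rescale the flow. In subsection~\ref{ss:open} we
construct the false consensus points, and in subsection~\ref{ss:null} we show
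that the minimizer is almost never reached.

The flow is affine invariant, and $\varphi$ and $b$ may be rescaled by
reciprocal positive factors. Neither operation changes $\chi$ or $v$. We
therefore assume throughout this section that
\[
\us=0,\qquad L^\top L=I,\qquad |n|=1 .
\]
Then $\chi=|b|$ and $v=n\cdot g$, where $g:=L^\top b$. A subscript $T$ denotes
orthogonal projection onto $n^\perp$.

\subsection{Derivation Of The Rescaled Flow}\label{ss:res}

We drop the member index and write $\E$ for the average over members. For
scalar arrays put $\langle p,q\rangle=\E[pq]$, with norm $\|\cdot\|$, and
$[p]_0=p-\E p$. Let $\eps=(2t)^{-1/2}=e^{-s}$, and let a prime denote $d/ds$.
Define
\[
u=m+\eps U,\quad F(u)=\bar F+\eps\Phi,\quad
S=\E[UU^\top],\quad B=\E[U\Phi^\top],
\]
where $m=\bar u$. Since $dt/ds=\eps^{-2}$, equation \eqref{eq:flow} reads
$u'=-BF(u)$. Thus
\begin{equation}\label{eq:res}
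m'=-B\bar F,\qquad U'=U-B\Phi,\qquad S'=2S-2BB^\top .
\end{equation}
By \eqref{eq:collapse}, $U$ is bounded. The position of the ensemble relative
to the tie is described by $Z=n\cdot U$ and $a=\varphi(m)/\eps$. The latter is
a fast variable:
\begin{equation}\label{eq:a}
\eps a'=\eps a+\nabla\varphi(m)\cdot m' .
\end{equation}

A \emph{two-sheet state} is a point $(U,m,a,\eps)$ with $m=0$, $\eps=0$,
$\E U=0$, $S=I$ and $h(a+Z)$ the same for all members. Since $Z\ne0$, the last
condition means that
\[
a+Z^{(j)}=c/(\sigma_j-\theta)
\]
for some $c>0$ and signs $\sigma_j=\pm1$, both of which occur. The members
thus lie on two hyperplanes, one on each side of the tie. These states form a
compact set. They exist for every non-constant choice of signs: choose $c$ and
$a$ so that $Z$ is a centred unit vector, and complete $Z$ to an orthonormal
family of $d$ centred arrays.

At a two-sheet state let $\cV=\{1,Z\}^\perp\subset\R^J$. This is the space of
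arrays which sum to zero on each sheet. Multiplication by $\sigma-\theta$,
denoted $M$, is invertible and preserves $\cV$ and $\cV^\perp$. Let
$\cW=\{e\cdot U:e\perp n\}\subset\cV$, and let $\Pi$ be the orthogonal
projection of $\cV$ onto $\cW$. If $J=d+1$ then $\Pi=I$.

\subsection{False Consensus For TEKI Flow}\label{ss:open}

\begin{thm}\label{t:open}
Let Assumption~\ref{a:tie} hold with small curvature. Suppose that $J=d+1$, or
that $J>d+1$ and $v\ne0$. Then every neighbourhood of $(\us,\dots,\us)$
contains an open set $\cO$ of initial ensembles with the following properties.
\begin{enumerate}
\item From $\cO$ the flow exists for all time, and all members converge to a
common point $u_\infty\in\cT$.
\item The map from the initial ensemble to $u_\infty$ is a $C^1$ submersion of
$\cO$ onto a neighbourhood of $\us$ in $\cT$.
\item Outside a submanifold of $\cO$ of codimension $d-1$, the point $u_\infty$
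is not Clarke stationary for $\cI$.
\end{enumerate}
\end{thm}

\begin{remark}
TEKI uses the regression matrix $B^\top S^{-1}$ as a Jacobian. A kink looks the
same at every scale, so the error in this matrix along $\cT$ need not shrink
with the ensemble. It depends on the shape of the ensemble, and the shape
freezes. The shape used in the proof is a cluster with one outlier. Similar
shapes have been observed in deterministic filters for nonlinear models
\cite{LH04,AIBK12}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:open}]
Choose a sign $\sigma_0$ with $v(\sigma_0-\theta)\ge0$. Take a two-sheet state
in which exactly $J-1$ members have this sign. Arrays in $\cV$ vanish at the
remaining member, so $vM=v(\sigma_0-\theta)I$ on $\cV$. In both cases of the
theorem $2\Pi+vM$ is positive definite, and Lemma~\ref{l:local} below applies.
By the implicit function theorem, $\ell(\cdot,\eps)$ takes the value $0$ for
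every small $\eps>0$. Fix such an $\eps$ and let $\cO$ be the corresponding
slice of $\cN$, on which $(U,m_T,a)$ are smooth coordinates for the ensemble.
As \eqref{eq:flow} is autonomous, this proves (1) and (2). After shrinking
$\cN$, Proposition~\ref{p:min} gives (3).
\end{proof}

\begin{lem}\label{l:local}
Consider a two-sheet state at which $2\Pi+vM$ is positive definite on $\cV$.
For small curvature it has a neighbourhood $\cN$ in the variables
$(U,m_T,a,\eps)$, with a $C^1$ map $\ell:\cN\to\cT$, such that:
\begin{enumerate}
\item $\ell$ vanishes at the two-sheet state, and its derivative in
$(U,m_T,a)$ is everywhere surjective;
\item a solution passing through $x\in\cN$, with $\eps>0$, exists for all
later times, and all its members converge to $\ell(x)$.
\end{enumerate}
The curvature threshold is uniform over compact sets of such states.
\end{lem}

\begin{proof}
\emph{Step 1: the reduced field.} Put $\xi=(U,m_T)$. The mean $m$ is a smooth
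function of $m_T$ and $\varphi(m)=\eps a$. Also
\[
\varphi(u)/\eps=a+\int_0^1\nabla\varphi(m+\tau\eps U)\cdot U\,d\tau ,
\]
which has the signs $\sigma$ near the given state. Hence
$h(\varphi(u))=(\sigma-\theta)\varphi(u)$ there. Treating
$(F_*(u)-F_*(m))/\eps$ in the same way, we see that
\eqref{eq:res}--\eqref{eq:a} have the form
\begin{equation}\label{eq:sf}
\xi'=f(\xi,a,\eps),\qquad \eps a'=w(\xi,a,\eps),\qquad \eps'=-\eps ,
\end{equation}
with $f$ and $w$ extending smoothly across $\eps=0$. At $\eps=0$ we have
$m\in\cT$, $\bar F=F_*(m)$ and
\begin{gather*}
\Phi=DF_*(m)U+bH,\qquad B=S\,DF_*(m)^\top+kb^\top,\\
H:=[M(a+\nabla\varphi(m)\cdot U)]_0,\qquad k:=\E[UH].
\end{gather*}
If also $m=0$, then $m'=-\mu k$ by \eqref{eq:kkt}. At the two-sheet state
$H=0$ and $S=I$, so that
\[
f=0,\qquad w=0,\qquad \partial_aw=-\mu\langle Z,\sigma\rangle<0 .
\]
Let $a_0(\xi)$ solve $w(\xi,a,0)=0$, and put $f_0(\xi)=f(\xi,a_0(\xi),0)$. In
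Steps 2--4 everything is evaluated at $a=a_0(\xi)$ and $\eps=0$.

\emph{Step 2: equilibria.} Let $A=B^\top S^{-1}$ and $R=H-k^\top S^{-1}U$, so
that $\Phi=AU+bR$. The array $R$ is orthogonal to $1$ and to the components of
$U$. Near the two-sheet state it therefore vanishes if and only if its
projection $R_0$ onto the fixed space $\cV\ominus\cW$ does. Define
\[
\cD(\xi)=\bigl(A^\top A-S^{-1},\ R_0,\ (B\bar F)_T\bigr)
\in\mathrm{Sym}_d\times(\cV\ominus\cW)\times n^\perp .
\]
If $\cD=0$, then $m_T'=0$ and $U'=U-SA^\top AU=0$. So $f_0$ vanishes on the
set $\cE=\{\cD=0\}$, which contains the two-sheet state.

\emph{Step 3: linearization at zero curvature.} Denote variations at the
two-sheet state by $\delta$. We have $\delta m\perp n$,
$\delta k=\E[U\delta H]$ and $\delta B=\delta S\,L^\top+\delta k\,b^\top$. So
\eqref{eq:res} gives
\begin{equation}\label{eq:lin}
\delta m'=-e,\qquad \delta S'=-2Q,\qquad
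\delta U'=-\delta S\,U-(g\cdot U)\,\delta k-g\,\delta H,
\end{equation}
where
\[
e=\delta m+\mu\,\delta k,\qquad Q=\delta S+g\,\delta k^\top+\delta k\,g^\top .
\]
The constraint $w=0$ gives $n\cdot e=0$, that is,
$n\cdot\delta k=\langle Z,\delta H\rangle=0$. Thus $\delta H\in\cV$. Since
$\delta H=[M(\delta a+\delta Z)]_0$, it follows that
\begin{equation}\label{eq:dH}
\delta H=MP_\cV\,\delta Z,\qquad \Pi\,\delta H=\delta k\cdot U ,
\end{equation}
with $P_\cV$ the orthogonal projection onto $\cV$. Using
$\delta A=b\,\delta k^\top$ we find
\[
\delta\cD=\bigl(Q,\ (I-\Pi)\delta H,\ e\bigr).
\]

We claim that $\delta\xi\mapsto(\delta\cD,\delta m)$ is surjective. By
\eqref{eq:dH}, $\delta H\in\cV$ can be prescribed. Adding $KU$ to $\delta U$,
for a matrix $K$ with $K^\top n\in\R n$, leaves $\delta H$ unchanged and adds
$K+K^\top$ to $\delta S$. Every symmetric matrix has this form. So
$(\delta H,\delta S,\delta m)$ can be prescribed. As $\mu\ne0$, this triple
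corresponds bijectively to $(\delta\cD,\delta m)$, which proves the claim.

We claim next that $\delta\cD$ decays exponentially along \eqref{eq:lin}. Put
\[
Y=(\delta S\,n)_T\cdot U\in\cW,\qquad D=Y+v\,\delta H\in\cV .
\]
From $\delta Z'=-(\delta S\,n)\cdot U-v\,\delta H$ and \eqref{eq:dH} we get
$\delta H'=-MD$. From $Qn=\delta S\,n+v\,\delta k$ we get
$Y'=-2(Qn)_T\cdot U=-2\Pi D$. Therefore
\[
D'=-(2\Pi+vM)D ,
\]
and $D$ decays exponentially. Since $\delta k'=-\E[U\,MD]$, we have
$Q'=-2Q+O(\|D\|)$ and $e'=-e+O(\|D\|)$, so $Q$ and $e$ decay too. Finally
$v(I-\Pi)\delta H=(I-\Pi)D$, and positive definiteness forces $v\ne0$ or
$\Pi=I$. This proves the second claim.

\emph{Step 4: conclusion.} By the first claim, $\cE$ is locally a manifold and
$m:\cE\to\cT$ is a submersion. By the second, the map induced by $Df_0$ on the
quotient by the tangent space of $\cE$ is Hurwitz, meaning that its
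eigenvalues have negative real part. At the two-sheet state, the derivatives
of $f_0$ and $\cD$ depend continuously on the state and on $D^2F_*(0)$ and
$D^2\varphi(0)$, and involve no higher derivatives. Steps 1 and 2 hold for any
curvature. Both conclusions therefore persist for small curvature, uniformly
over compact sets of states.

Now apply Lemma~\ref{l:sf} and set $\ell=m\circ\ell_0$. On $\cE$ we have
$\ell=m$, which gives (1) after shrinking $\cN$. Since $\eps U\to0$ and
$\eps a\to0$, we obtain (2).
\end{proof}

\subsection{Almost No Ensemble Reaches The Minimizer}\label{ss:null}

Theorem~\ref{t:open} leaves open whether other ensembles do better. For
affinely independent ensembles we have the following global statement.

\begin{thm}\label{t:null}
Let Assumption~\ref{a:tie} hold with small curvature, and let $J=d+1$ and
$\chi<1$. The set of affinely independent initial ensembles in $(\R^d)^J$ from
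which the TEKI flow converges to $\us$ has Hausdorff dimension $dJ-(d-1)$. In
particular it has Lebesgue measure zero.
\end{thm}

\begin{remark}
Suppose the members are drawn independently from a density on a parameter
space $\R^N$ with $N\ge J-1$. They are then affinely independent and,
conditionally on their affine span, they have a joint density on it. So a
minimizer on that span which satisfies the hypotheses is reached with
conditional probability zero.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:null}]
At every two-sheet state $\Pi=I$ and $|v(\sigma_j-\theta)|\le2\chi<2$, so
Lemma~\ref{l:local} applies. Cover the two-sheet states by finitely many of
its neighbourhoods $\cN$. By Lemma~\ref{l:sheets} below, a solution converging
to $\us$ lies in one of them at some integer time $t$, and then $\ell=0$
there. For fixed $\cN$ and $t$ this condition defines a $C^1$ submanifold of
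codimension $d-1$. The time-$t$ map of \eqref{eq:flow} has a locally Lipschitz
inverse, so a countable union gives the upper bound on the dimension.
Theorem~\ref{t:open} gives the lower bound.
\end{proof}

\begin{lem}\label{l:sheets}
Let Assumption~\ref{a:tie} hold, with any curvature, and let $J=d+1$ and
$\chi<1$. If an affinely independent ensemble converges to $\us$, then
$(U,m,a,\eps)$ approaches the set of two-sheet states.
\end{lem}

\begin{proof}
In this proof let $H=[h(a+Z)]_0$ and $k=\E[UH]$. As $h$ is $2$-Lipschitz,
$\|H\|\le2\|Z\|$. Since $U$ is bounded and $m\to0$,
\begin{equation}\label{eq:asym}
\Phi=LU+bH+o(1),\qquad B=SL^\top+kb^\top+o(1),\qquad m'=-\mu k+o(1).
\end{equation}
In particular $U'$ is bounded.

\emph{Step 1: the fast variable.} Let
$\psi(Z,a)=\langle Z,h(a+Z)\rangle=n\cdot k$. For almost every $a$ we have
$\partial_a\psi=\langle Z,\sgn(a+Z)\rangle\ge0$, strictly when $a+Z$ takes
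both signs. When $\pm(a+Z)\ge0$ we have $\psi=(\pm1-\theta)\|Z\|^2$. So for
$Z\ne0$ the function $\psi(Z,\cdot)$ has a unique zero $a_*(Z)$, which is
continuous in $Z$. We claim that
\begin{equation}\label{eq:slave}
s_i\to\infty,\quad Z(s_i)\to Z_\infty\ne0
\quad\Longrightarrow\quad a(s_i)\to a_*(Z_\infty).
\end{equation}
Suppose that $a(s_i)>\bar a>a_*(Z_\infty)$ along a subsequence. As $Z'$ is
bounded, there are $c,\tau>0$ with $\psi(Z(s),\bar a)\ge c$ on
$[s_i-\tau,s_i]$ for large $i$. The function
$\zeta=\varphi(m)-\bar a\eps=\eps(a-\bar a)$ tends to zero and is positive at
$s_i$. Wherever it is positive in that interval,
\[
\zeta'=-\mu\psi(Z,a)+o(1)\le-\mu c/2 .
\]
Going backwards from $s_i$ gives $\zeta(s_i-\tau)\ge\mu c\tau/2$, a
contradiction. The opposite inequality is excluded in the same way.

\emph{Step 2: $k\to0$.} Let $k_*(U)=\E[U\,h(a_*(Z)+Z)]$, extended continuously
by zero where $Z=0$. By \eqref{eq:slave} and $\|H\|\le2\|Z\|$, we have
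$k=k_*(U)+o(1)$. The function $s\mapsto k_*(U(s))$ is uniformly continuous. By
\eqref{eq:asym} and the convergence of $m$, its integrals over intervals of
any fixed length tend to zero. Hence $k\to0$.

\emph{Step 3: $S\to I$.} Now \eqref{eq:res} gives $S'=2S-2S^2+o(1)$. The
ordered eigenvalues of $S$ are Lipschitz, and almost everywhere the derivative
of each is $e^\top S'e$ for a corresponding unit eigenvector $e$. Each
therefore solves $\lambda'=2\lambda(1-\lambda)+o(1)$, and so tends to $0$ or
to $1$.

The array $H+\theta Z=[\,|a+Z|\,]_0$ has norm at most $\|Z\|$, and
$\langle Z,H\rangle\to0$. Thus $\|H\|^2\le\|Z\|^2+o(1)\le1+o(1)$. The
components of $S^{-1/2}U$ are orthonormal, so Bessel's inequality and
\eqref{eq:asym} give
\begin{align*}
\tfrac12(\log\det S)'&=d-\tr(B^\top S^{-1}B)\ge d-\E|\Phi|^2\\
&=d-\tr S-\chi^2\|H\|^2+o(1).
\end{align*}
If some eigenvalue tended to $0$, the right side would be at least
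$1-\chi^2+o(1)$. This is incompatible with $\det S\to0$. Hence $S\to I$.

\emph{Step 4.} Since $J=d+1$, the components of $U$ span all centred arrays.
So $H=k^\top S^{-1}U\to0$. As $\|Z\|\to1$, \eqref{eq:slave} shows that $a$ is
bounded. Every limit point is therefore a two-sheet state.
\end{proof}

\section{The Two-Ray Problem}\label{sec:two}

In this section we measure the error in the simplest first-arrival problem,
and show that it is not a sampling effect. Subsection~\ref{ss:twores} states
the results and subsection~\ref{ss:twoproof} proves them, using only the
rescaling \eqref{eq:res} from the previous section.

\subsection{The Consensus Point}\label{ss:twores}

Two rays with unknown travel-time anomalies $u_1,u_2$ reach one receiver, and
a delay is observed:
\[
G(u)=\min(u_1,u_2),\qquad \Gamma=\gamma^2,\qquad C_0=I,\qquad y>0 .
\]
At a Clarke stationary point of $\cI_\lambda$, the vector $\lambda u$ equals
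$\gamma^{-2}(y-G(u))$ times a convex combination of the active coordinate
vectors. If $u_1<u_2$, this forces $u_2=0$ and then $u_1>0$, which is absurd.
By symmetry $u_1=u_2$. So the only stationary point is the global minimizer
\[
\us_\lambda=\frac{y}{1+2\gamma^2\lambda}\,(1,1).
\]
TEKI is run with $\lambda=1$. Put
\[
x=\frac{u_1+u_2}{\sqrt2},\quad z=\frac{u_1-u_2}{\sqrt2},\quad
\kappa=\frac1{2\gamma^2},\quad
\Lambda(\rho)=\frac{1+\sqrt{\rho+\rho(1-\rho)\kappa}}{1-\rho}.
\]
For $0<\rho<1$, $\Lambda(\rho)$ is the unique root greater than $1$ of
\begin{equation}\label{eq:Lam}
(\Lambda-1)^2=\rho\,(\Lambda^2+\kappa).
\end{equation}
Call a law $\nu_0$ on $\R^2$ \emph{admissible} if it has finite second
moments, is invariant under $z\mapsto-z$, and satisfies
\[
\Var|z|>0,\qquad 0\le\Cov(x,|z|)<\Var x .
\]
Then $\rho_0:=\Var|z|/\Var z$ lies in $(0,1)$. The prior is admissible. For
every $J\ge3$, so is any symmetric empirical law with $x=2|z|$ non-constant.
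We write $W_2$ for the quadratic Wasserstein distance.

\begin{thm}\label{t:two}
Let $\gamma,y>0$ and let $\nu_0$ be admissible. There are $\delta,K>0$,
independent of $J$, with the following property. If the empirical law $\nu$ of
the initial ensemble satisfies $W_2(\nu,\nu_0)<\delta$, then the flow exists
for all time and every member converges to $\us_{\Lambda(\rho)}$, for some
$\rho\in(0,1)$ with
\[
|\rho-\rho_0|\le K\,W_2(\nu,\nu_0).
\]
In particular the consensus point is not Clarke stationary for $\cI_1$.
\end{thm}

\begin{cor}\label{c:prior}
Let the members be independent draws from the prior $N(0,I)$. Almost surely
the flow converges for all large $J$, and as $J\to\infty$ its limit tends to
$\us_\Lambda$, where
\[
\Lambda=\frac\pi2\left(1+\sqrt{\Bigl(1-\frac2\pi\Bigr)
\Bigl(1+\frac1{\pi\gamma^2}\Bigr)}\,\right).
\]
As $\gamma\to0$ we have $\Lambda\sim\sqrt{\pi-2}/(2\gamma)$ and
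$\cI_1(\us_\Lambda)/\min\cI_1\to\pi/2$.
\end{cor}

\begin{proof}
The empirical laws converge almost surely in $W_2$, and $\rho_0=1-2/\pi$.
Substitution gives
\[
\frac{\cI_1(\us_\Lambda)}{\cI_1(\us_1)}
=\frac{(1+\kappa)(\Lambda^2+\kappa)}{(\kappa+\Lambda)^2}.
\]
As $\kappa\to\infty$ we have $\Lambda^2/\kappa\to\rho_0/(1-\rho_0)$, so the
ratio tends to $1/(1-\rho_0)$.
\end{proof}

Table~\ref{tab} evaluates these formulae.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\hline
$\gamma$ & $\Lambda$ & $G(\us_1)/y$ & $G(\us_\Lambda)/y$ &
$\cI_1(\us_\Lambda)/\min\cI_1$\\
\hline
$1$    & $2.66$ & $0.333$  & $0.158$  & $1.14$\\
$0.1$  & $7.00$ & $0.980$  & $0.877$  & $1.55$\\
$0.01$ & $55.0$ & $0.9998$ & $0.9891$ & $1.57$\\
\hline
\end{tabular}
\medskip
\caption{The minimizer $\us_1$ and the large ensemble consensus point
$\us_\Lambda$.}
\label{tab}
\end{table}

\subsection{Long-Time Analysis}\label{ss:twoproof}

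\begin{proof}[Proof of Theorem~\ref{t:two}]
\emph{Step 1: the equations.} Couple $\nu$ and $\nu_0$ optimally on one
probability space, and read $\E$ as expectation. Then \eqref{eq:flow} is an
ordinary differential equation in $L^2$, Lipschitz on bounded sets. For the
initial law $\nu$ it is the particle system. Start both solutions at time
$t_0=1/(2\Var_{\nu_0}z)$. All constants below depend only on $\nu_0$, $\gamma$
and $y$.

With $y_0=\sqrt2\,y$ we may take $F=(\sqrt\kappa\,(x-|z|-y_0),x,z)$. Write
$x=\bar x+\eps X$ and $z=\eps(a+Z)$ with $X,Z$ centred, and put
\begin{gather*}
H=[\,|a+Z|\,]_0,\qquad W=X-H,\qquad \omega=y_0-\bar x+\eps\,\E|a+Z|,\\
p=\langle X,W\rangle,\quad q=\langle Z,W\rangle,\quad c=\langle X,Z\rangle,
\quad e=\|Z\|^2-1,\quad f=\kappa q\omega-c\bar x .
\end{gather*}
Then \eqref{eq:res} becomes
\begin{align}
X'&=X-\kappa pW-\|X\|^2X-cZ, &
\bar x'&=\kappa p\omega-\|X\|^2\bar x-c\eps a,\label{eq:X}\\
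Z'&=-eZ-\kappa qW-cX, & a'&=-ea+f/\eps .\label{eq:Z}
\end{align}

For $0<\|H\|<1$ let $\Lambda=\Lambda(\|H\|^2)$ and
$X_*(H)=\Lambda H/(\Lambda-1)$. At $X=X_*(H)$ we have $X=\Lambda W$, and so by
\eqref{eq:Lam}
\begin{equation}\label{eq:eq}
p=\Lambda\|W\|^2,\qquad \|X\|^2=\Lambda p,\qquad \|X\|^2+\kappa\|W\|^2=1 .
\end{equation}
Hence $X_*(H)$ is an equilibrium of the $X$ equation with $H$ frozen and
$c=0$. The linearization there is self-adjoint. It equals
$-\kappa(\Lambda-1)\|W\|^2$ on $H^\perp$ and $-2(\kappa p+\|X\|^2)$ on $\R H$,
so it is negative definite.

\emph{Step 2: the solution from $\nu_0$.} Initially $a=e=0$, and by symmetry
$Z$ is orthogonal to $X$ and $H$. So \eqref{eq:X}--\eqref{eq:Z} are solved by
keeping $a=0$, $Z=Z^\circ$ and $H=H^\circ$ constant, while $X$ moves in the
span of $H^\circ$ and its initial value. Along this solution $c=q=e=f=0$ and
$\|H^\circ\|^2=\rho_0$. By Lemma~\ref{l:plane} below,
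$X\to X^\circ:=X_*(H^\circ)$. The equation for $\bar x$ has the form
\begin{equation}\label{eq:xbar}
\bar x'=-(\kappa p+\|X\|^2)\,\bar x+\kappa py_0+O(\eps).
\end{equation}
By \eqref{eq:eq}, $\bar x\to\bar x^\circ:=\kappa y_0/(\kappa+\Lambda(\rho_0))$.
At this limit state $\omega>0$ and $\bar x/\omega=\kappa/\Lambda$, so that
\begin{equation}\label{eq:one}
\|X\|^2+p\bar x/\omega=1 .
\end{equation}

\emph{Step 3: decay of asymmetry.} For a general solution put
\[
\Delta=\|X-X^\circ\|+\|Z-Z^\circ\|+|a|+|\bar x-\bar x^\circ|+\eps,
\qquad N=|c|+|e|+|f| .
\]
Suppose that $\Delta\le\Delta_0$ on an interval $[s_1,s_2]$, with $\Delta_0$
small. There $N=O(\Delta)$, $q=(f+c\bar x)/(\kappa\omega)=O(N)$ and
$\|Z'\|=O(N)$. From \eqref{eq:X}--\eqref{eq:Z},
\[
e'=-2\|Z\|^2e-2\kappa q^2-2c^2,\qquad
c'=-2\bigl(e+\|X\|^2+p\bar x/\omega\bigr)c-2pf/\omega .
\]
Let $\sigma=\sgn(a+Z)$. The chain rule for absolutely continuous functions and
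Fubini's theorem give $|a+Z|'=\sigma(a'+Z')$ for almost every $s$. Hence
$\omega'=O(1)$. Since $q=c-\langle Z,|a+Z|\rangle$, we also get
$q'=-\langle Z,\sigma\rangle f/\eps+O(N)$. Therefore
\[
f'=-\kappa\omega\langle Z,\sigma\rangle f/\eps+O(N),\qquad
\langle Z,\sigma\rangle\ge\E|Z|-2|a|\ge\tfrac12\E|Z^\circ|>0 .
\]
Using \eqref{eq:one}, we obtain constants $k_1,K_1>0$ such that, for all small
$\Delta_0$,
\[
(|c|+|e|)'\le-(|c|+|e|)+K_1|f|,\qquad |f|'\le-k_1|f|/\eps+K_1N .
\]
Since $\eps\le\Delta_0$, a further reduction of $\Delta_0$ gives $k_2>0$ with
\[
\Bigl(|c|+|e|+\frac{|f|}{2K_1}\Bigr)'\le-k_2\bigl(|c|+|e|+|f|/\eps\bigr).
\]
Integrate this, and use \eqref{eq:Z} and $\|H'\|\le|a'|+\|Z'\|$. The result is
\begin{equation}\label{eq:tv}
\int_{s_1}^{s_2}\bigl(|c|+|a'|+\|Z'\|+\|H'\|\bigr)\,ds\le K_2N(s_1).
\end{equation}

\emph{Step 4: convergence.} Let $\Theta=\|X-X_*(H)\|$. The negative
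definiteness in Step 1 gives, for small $\Delta_0$,
\begin{equation}\label{eq:Th}
\Theta'\le-k_3\Theta+K_3(|c|+\|H'\|),\qquad k_3>0 .
\end{equation}
Apply \eqref{eq:tv}, \eqref{eq:Th} and \eqref{eq:xbar} in turn. They give
$\Delta\le K_4\Delta(s_1)$ on $[s_1,s_2]$, with $K_4\ge1$ independent of
$s_1,s_2$. So if $\Delta(s_1)<\Delta_0/(2K_4)$, the solution is global and
these estimates hold with $s_2=\infty$. Then $H$ converges to some $H_\infty$
and $\Theta\to0$. By \eqref{eq:xbar} and \eqref{eq:eq},
\[
\bar x\to\frac{\kappa y_0}{\kappa+\Lambda(\rho)},\qquad \rho:=\|H_\infty\|^2 .
\]
As $X$, $Z$ and $a$ are bounded, every member of a finite ensemble converges
to $\us_{\Lambda(\rho)}$.

Finally, fix $s_1$ so that the solution of Step 2 has
$\Delta(s_1)<\Delta_0/(4K_4)$. For small $\delta$, Gronwall's inequality shows
that the solution from $\nu$ exists up to $s_1$ and is then within
$K_5W_2(\nu,\nu_0)$ of it. So the preceding paragraph applies. Moreover
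$N(s_1)$ and $\|H(s_1)-H^\circ\|$ are $O(W_2(\nu,\nu_0))$, and \eqref{eq:tv}
gives the bound on $|\rho-\rho_0|$.
\end{proof}

\begin{lem}\label{l:plane}
Fix $H$ with $0<\|H\|<1$, and let
\[
X'=(1-\kappa p-\|X\|^2)X+\kappa pH,\qquad p=\langle X,X-H\rangle .
\]
If initially $\langle X,H\rangle\ge0$ and $p>0$, then the solution is global
and $X\to X_*(H)$.
\end{lem}

\begin{proof}
Let $\beta=\|H\|$ and $V=\|X\|^2$. Let $X_1$ be the component of $X$ along $H$,
and $X_2\ge0$ the norm of the remainder. Then $p=V-\beta X_1$ and
\begin{gather*}
X_1'=(1-\kappa p-V)X_1+\kappa p\beta,\qquad X_2'=(1-\kappa p-V)X_2,\\
V'=2V(1-V)-2\kappa p^2 .
\end{gather*}
While $p\ge0$ we have $X_1\ge0$, and hence $p\le V$. So $V$ stays bounded and
bounded away from zero. At a point with $p=0$ and $V>0$ we have
$V=\beta X_1\le\beta\sqrt V$, so $V<1$ and $p'=V(1-V)>0$. Therefore $p$ stays
positive. It is also positive on the limit set of the orbit, since that set is
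invariant in both time directions and lies in $\{p\ge0\}$.

The polar angle of $(X_1,X_2)$ has derivative $-\kappa p\beta X_2/V\le0$, so
it is constant on the limit set. Hence on that set $X_2=0$, $X_1>\beta$ and
\[
X_1'=X_1\bigl(1-X_1^2-\kappa(X_1-\beta)^2\bigr).
\]
The bracket decreases on $(\beta,\infty)$ and, by \eqref{eq:eq}, vanishes at
$\|X_*(H)\|$. This point is thus the only non-empty compact invariant subset
of $(\beta,\infty)$.
\end{proof}

\section{Conclusions}\label{sec:con}

The Tikhonov block forces a TEKI ensemble to collapse whether or not the
forward map is differentiable. We have shown that differentiability does
matter for where it collapses. When the minimizer lies on a tie between two
rays, the limit retains the shape of the ensemble and need not be stationary.
In the two-ray problem it is an over-regularized solution, and the error
survives the large ensemble limit. Several questions remain.

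\begin{itemize}
\item Theorem~\ref{t:null} assumes $J=d+1$, $\chi<1$ and small curvature. We
do not know whether these restrictions can be removed. For $\chi\ge1$ our proof
does not exclude ensembles that flatten as they collapse.

\item We have treated one tie between two rays, at a point receiver. Realistic
surveys may have many ties, and we have not checked whether the minimizers in
the experiments of \cite{CST} lie on any.

\item Our results concern the deterministic flow \eqref{eq:flow}. Perturbed
observations, inflation \cite{CT22} and resampling \cite{WWS} all change the
shape of the ensemble, and need a separate analysis.
\end{itemize}

\section{Appendix}

\subsection{A Slow-Fast Lemma}

We use the classical reduction theorem \cite[Chapter 5]{SSTC}. Let a $C^r$
vector field, $3\le r<\infty$, have an equilibrium at which no eigenvalue has
positive real part. Then there are local $C^{r-1}$ coordinates $(p,q)$,
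centred at the equilibrium, in which the system reads
\begin{equation}\label{eq:red}
\dot p=P(p),\qquad \dot q=Q(p,q)\,q .
\end{equation}
Here $Q$ is continuous, $Q(0,0)$ is Hurwitz, and $DP(0)$ has purely imaginary
spectrum. The centre manifold $\{q=0\}$ contains all nearby equilibria. The
following consequence is in the spirit of Fenichel's theory \cite{Fen79}.

\begin{lem}\label{l:sf}
Consider \eqref{eq:sf} with $f,w$ smooth near
$x^\circ=(\xi^\circ,a^\circ,0)$, where $w(x^\circ)=0$ and
$\partial_aw(x^\circ)<0$. Let $a_0(\xi)$ solve $w(\xi,a,0)=0$. Suppose that
$f_0(\xi)=f(\xi,a_0(\xi),0)$ vanishes on a smooth manifold $\cE\ni\xi^\circ$,
and that $Df_0(\xi^\circ)$ induces a Hurwitz map on the quotient by the
tangent space of $\cE$. Then there are a neighbourhood $\cN$ of $x^\circ$ and
a $C^1$ map $\ell_0:\cN\to\cE$ such that:
\begin{enumerate}
\item $\ell_0(\xi,a_0(\xi),0)=\xi$ for $\xi\in\cE$;
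\item the solution from any $x\in\cN$ with $\eps>0$ stays in a prescribed
neighbourhood of $x^\circ$, and $\xi(s)\to\ell_0(x)$ as $s\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
In the time $\tau$ with $d\tau=ds/\eps$, the system is the smooth field
$\mathcal X=(\eps f,w,-\eps^2)$. Since $f(x^\circ)=0$, only the middle row of
$D\mathcal X(x^\circ)$ is non-zero. Its only non-zero eigenvalue is
$\partial_aw<0$. Take coordinates \eqref{eq:red} with $r$ large. The centre
manifold $\mathcal C$ is a graph $a=\hat a(\xi,\eps)$. It contains the nearby
equilibria, so $\hat a(\xi,0)=a_0(\xi)$. On $\mathcal C$, in the coordinates
$(\xi,\eps)$,
\[
\mathcal X=\eps\hat{\mathcal X},\qquad
\hat{\mathcal X}=\bigl(f(\xi,\hat a,\eps),-\eps\bigr).
\]

The field $\hat{\mathcal X}$ vanishes on $\cE\times\{0\}$, and its remaining
eigenvalues at $(\xi^\circ,0)$ have negative real part. Apply the reduction
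theorem to it. Its centre manifold contains $\cE\times\{0\}$ and has the same
dimension, so the two coincide locally and $P=0$. Hence orbits of
$\hat{\mathcal X}$ that start near $(\xi^\circ,0)$ stay near it and converge.
The limit map $\hat\ell:\mathcal C\to\cE$ is $C^1$ and fixes $\cE$. On
$\mathcal C\cap\{\eps>0\}$ the fields $\mathcal X$ and $\hat{\mathcal X}$ have
the same forward orbits.

Return to the first coordinates and let $\pi(p,q)=(p,0)$. Points of
$\mathcal C\cap\{\eps=0\}$ are equilibria of $\mathcal X$. The fibre of $\pi$
over such a point consists of orbits converging to it exponentially in $\tau$.
Since $d\eps/d\tau=-\eps^2$, these orbits have $\eps=0$. Together the fibres
form a hypersurface, so locally they fill $\{\eps=0\}$. As $\pi$ fixes
$\mathcal C$, it follows that $\pi$ preserves the sign of $\eps$.

Let $x$ be near $x^\circ$ with $\eps>0$. By \eqref{eq:red}, the $p$ component
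of its orbit follows the orbit of $\pi(x)$, which stays near $x^\circ$ and
converges. The $q$ component decays exponentially. As $\tau\to\infty$ we have
$\eps\to0$, and hence $s\to\infty$. So $\ell_0=\hat\ell\circ\pi$ has the
stated properties.
\end{proof}

\end{document}
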